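# Minimax variable selection in discriminant analysis with unequal covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the $s$ variables that enter the directions $\Sigma_1^{-1}(\mu_1-\mu_2)$ and $\Sigma_2^{-1}(\mu_1-\mu_2)$ for two $p$-variate normal populations. Gaynanova and Wang (2019) showed that a group lasso recovers these variables under irrepresentability and a minimal signal condition. We weaken the signal condition by a factor of $\{s(1+\Delta^2)\}^{1/2}$, where $\Delta$ is the larger of the two Mahalanobis distances, and we require neither irrepresentability nor an upper bound on eigenvalues when the smallest eigenvalues are bounded below. For minimal signal $b$ and error probability $\eta$, the minimax size of the smaller group is of order
$$b^{-2}\big[(1+\Delta^2)\log(p/\eta)+\gamma\log\{es/(\gamma\eta)\}\big],$$
where $\gamma$ is the largest relative eigenvalue of the two covariance matrices, truncated at $s$. The second term is the cost of unequal covariances. It does not depend on $p$, and it can raise the required sample size from order $s\log p$ to order $s^2$. The rate is attained by solving $O(\log p)$ convex quadratic programs.

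## 1 Introduction

Suppose that independent samples of sizes $n_1$ and $n_2$ are drawn from $\mathcal N(\mu_1,\Sigma_1)$ and $\mathcal N(\mu_2,\Sigma_2)$ on $\mathbb R^p$, and let $n=n_1+n_2$ and $\delta=\mu_1-\mu_2$. After centering, the linear part of the Bayes rule is a combination of $\beta_1=\Sigma_1^{-1}\delta$ and $\beta_2=\Sigma_2^{-1}\delta$. We ask how many observations are needed to identify the set $A$ of $s$ variables on which these vectors are supported.

For $\Sigma_1=\Sigma_2=\Sigma$, the common direction $\beta$ can be estimated directly by convex programming (Cai and Liu, 2011; Mai et al., 2012). Kolar and Liu (2015) prove selection consistency under irrepresentability when the smallest coefficient is essentially of order $\{(1+\Delta^2)\log p/n\}^{1/2}$, provided that $\|\Sigma_{AA}^{-1}\operatorname{sign}(\beta_A)\|_\infty$ is bounded. They also give a lower bound of order $\{\log(p-s)/n\}^{1/2}$ and analyze exhaustive search. Gaynanova and Kolar (2015) treat several groups.

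Less is known for $\Sigma_1\ne\Sigma_2$. Li and Shao (2015), Jiang et al. (2018) and Cai and Zhang (2021) estimate the full quadratic rule, and so impose sparsity on the covariance matrices or on the difference of their inverses. Gaynanova and Wang (2019) avoid this by projecting the data on sparse estimates of $\beta_1$ and $\beta_2$. Their main theorem gives exact recovery of $A$ under irrepresentability and bounded eigenvalues of $\Sigma_{gAA}$, when the minimal signal is at least of order
$$(1+\Delta^2)\big[s\log\{(p-s)/\eta\}/n\big]^{1/2}.\tag{1}$$
Wang and Wang (2026) extend the method to several groups, again under irrepresentability. Neither result comes with a lower bound.

In linear regression, concave penalties and multi-stage convex relaxation remove both irrepresentability and the factor $s^{1/2}$ (C.-H. Zhang, 2010; T. Zhang, 2013). These analyses show that the procedure returns the least squares fit on the true support. With unequal covariance matrices, the gradient of the loss at that fit can be much noisier than in regression, and the direct transfer of the argument does not give the optimal rate.

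We determine the minimax sample size up to constants, jointly in the dimension, sparsity, signal, separation, discrepancy between covariances and error probability. Under the assumptions of Gaynanova and Wang (2019), we replace (1) by the optimal order $\{(1+\Delta^2)\log(p/\eta)/n\}^{1/2}$. Beyond those assumptions a second term appears, which to our knowledge has not been identified before. We prove that it is necessary even when the covariance matrices are known, and attainable in polynomial time when they are not. The main tool is a dimension-free bound on the largest coordinate of a partially penalized lasso.

Section 2 describes the procedure, Section 3 gives the upper and lower bounds, and Section 4 lists open questions. Proofs are in the Appendix.

**Notation:** We write $\|v\|_q$ for the $\ell_q$ norm, $\|v\|_0$ for the number of nonzero entries, $\|v\|_Q=(v^{\mathrm T}Qv)^{1/2}$, and $e_j$ for the $j$th coordinate vector. Index sets as subscripts denote subvectors and submatrices; for a data matrix they select columns. The symbol $\preceq$ is the positive semidefinite order, and $\triangle$ is symmetric difference. The constants $C$ and $K$, and those implied by $\lesssim$ and $\asymp$, depend only on $c$ and $M$ in Assumption 3.

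## 2 Multi-stage selection of the discriminating variables

### 2.1 Review of discriminant analysis via projections

Let $d$ be the difference of the sample means, let $S_g$ be the unbiased sample covariance matrix of group $g$, and put $m=\min(n_1,n_2)$. Gaynanova and Wang (2019) estimate multiples of $\beta_1$ and $\beta_2$ with a single group lasso, and apply quadratic discriminant analysis to the two projections. We keep their target $A$ and change the way it is estimated. Once $A$ is found, the directions $S_{gAA}^{-1}d_A$ can be used in their classification rule.

### 2.2 The effect of unequal covariance matrices

Consider the loss $v^{\mathrm T}S_1v/2-d^{\mathrm T}v$ and its minimizer among vectors supported on $A$. Its gradient at a coordinate $j\notin A$ involves
$$d_j-\Sigma_{1jA}\Sigma_{1AA}^{-1}d_A .$$
If $\Sigma_1=\Sigma_2$, this is a difference of averages of regression residuals, with variance $O(1/m)$. Otherwise the contrast is a residual only in the first group, and its variance can be of order $\gamma/m$. A union bound over $j\notin A$ then costs $\gamma\log p$.

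To avoid this cost, we allow variables outside $A$ to keep small nonzero coefficients, and we control the size of those coefficients.

### 2.3 Sparse estimation

Fix $\lambda,\tau>0$ and set $T_0=\emptyset$. For $t=0,1,\dots$, let $\lambda_t=(1+2^{-t})\lambda$ and compute
$$v_g^{(t)}=\operatorname*{argmin}_{v\in\mathbb R^p}\Big\{v^{\mathrm T}S_gv/2-d^{\mathrm T}v+\lambda_t\sum_{j\notin T_t}|v_j|\Big\}\quad(g=1,2),\tag{2}$$
$$T_{t+1}=\big\{j:\max_g|v^{(t)}_{gj}|>\tau\big\}.$$
As soon as $4^{t+1}>2|T_{t+1}|$, stop and return $\widehat A=T_{t+1}$. If (2) has several minimizers, take the one of smallest Euclidean norm. If it has none, stop and return $\emptyset$.

There are at most $1+\log_4(2p)$ stages, and $s$ is not an input. The scheme is the capped-$\ell_1$ relaxation of T. Zhang (2013) with two changes. First, the groups share the unpenalized set, so a variable needs a strong signal in only one direction. Second, the penalty exceeds $\lambda$ by a shrinking margin. In the proof, this margin replaces strict dual feasibility of the oracle solution.

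## 3 Variable selection consistency and minimax optimality

We work under the following assumptions, with $p\ge2$ and $\eta\in(0,1/4]$. Random labels are covered by conditioning on them.

**Assumption 1** (Normality). *The observations are independent, and $n_g\ge 2$ of them follow $\mathcal N(\mu_g,\Sigma_g)$ with $\Sigma_g$ positive definite, $g=1,2$.*

**Assumption 2** (Sparsity). *The set $A=\{j:\beta_{1j}^2+\beta_{2j}^2\neq0\}$ has $s\ge1$ elements.*

**Assumption 3** (Covariance). *All diagonal entries of $\Sigma_1$ and $\Sigma_2$ are at most $M$. There are a set $J\supseteq A$ and $\alpha\in(0,1]$ such that, for $g=1,2$,*
$$\lambda_{\min}(\Sigma_{gJJ})\ge c>0,\qquad \|\Sigma_{gJJ}^{-1}\Sigma_{gJj}\|_1\le1-\alpha\quad(j\notin J).$$

The procedure does not use $J$, and two choices are of main interest. For $J=\{1,\dots,p\}$ the last condition is vacuous and $\alpha=1$, so there is no irrepresentability requirement. For $J=A$, Assumption 3 follows from Assumptions 3–4 of Gaynanova and Wang (2019), by setting one of the two vectors in their irrepresentability condition to zero. Neither choice requires a bound on the largest eigenvalue.

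Let $\gamma_J$ be the smallest number such that $\gamma_J^{-1}\Sigma_{1JJ}\preceq\Sigma_{2JJ}\preceq\gamma_J\Sigma_{1JJ}$. Define
$$\gamma=\min(\gamma_J,s),\qquad \Delta^2=\max_g\delta^{\mathrm T}\Sigma_g^{-1}\delta,\qquad \beta_{\min}=\min_{j\in A}(\beta_{1j}^2+\beta_{2j}^2)^{1/2},$$
$$r^2=\frac{(1+\Delta^2)\log(p/\eta)+\gamma\log\{es/(\gamma\eta)\}}{m}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are $C_1,C_2\ge1$, depending only on $c$ and $M$, such that if*
$$\lambda\ge C_1r/\alpha,\qquad C_2\lambda\le\tau\le\beta_{\min}/16,$$
*then $\mathrm{pr}(\widehat A=A)\ge1-\eta$.*

No separate sample size condition is needed, since these inequalities imply $m\gtrsim s\log(p/\eta)$.

Under the assumptions of Gaynanova and Wang (2019), $\gamma$ and $1/\alpha$ are bounded, $m$ is of order $n$, and their signal measure $\psi_{\min}$ is of order $\beta_{\min}$. Theorem 1 then needs a signal of order $\{(1+\Delta^2)\log(p/\eta)/n\}^{1/2}$. For $s\le p/2$, this reduces the sample size required by (1) by a factor of $s(1+\Delta^2)$.

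We next show that every term of $r$ is necessary. In the next two statements $s$, $\Delta$ and $\gamma$ are upper bounds defining a class. Let $\mathcal P$ consist of all pairs of normal distributions with
$$1\le|A|\le s,\qquad\beta_{\min}\ge b,\qquad \delta^{\mathrm T}\Sigma_g^{-1}\delta\le\Delta^2,\qquad \Sigma_g\succeq I/2,\qquad\max_j\Sigma_{gjj}\le2$$
for $g=1,2$, and
$$\gamma^{-1}\Sigma_1\preceq\Sigma_2\preceq\gamma\Sigma_1.\tag{3}$$
Put
$$m^*=b^{-2}\big[(1+\Delta^2)\log(p/\eta)+\gamma\log\{es/(\gamma\eta)\}\big].$$

**Theorem 2.** *Let $2\le\gamma\le s\le p$ and $\Delta^2\ge4sb^2$. If some selector recovers $A$ with probability at least $1-\eta$ throughout $\mathcal P$, then $m\ge c_0m^*$ for an absolute constant $c_0>0$.*

Up to a constant, the condition $\Delta^2\ge4sb^2$ only says that the class has room for $s$ signals of size $b$. The first term of $m^*$ comes from well-conditioned models with $\Sigma_{gA^cA}=0$, so it is also necessary under the assumptions of Gaynanova and Wang (2019). The second term comes from models with fixed, known covariance matrices.

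**Corollary 1.** *Under the conditions of Theorem 2, the minimax size of the smaller group is of order $m^*$. It is attained by the procedure of Section 2.3 with $\tau=b/16$ and $\lambda=\tau/C_2$. If constraint (3) is removed, the same holds with $\gamma=s$ in $m^*$.*

The corollary follows from the two theorems because $x\log\{es/(x\eta)\}$ increases in $s$ and in $x\in[1,s]$.

For example, let $\Delta=1$, $b^2=1/(4s)$ and $\eta=1/4$. Then
$$m^*\asymp s\log p+s\gamma\log(es/\gamma).$$
For equal covariance matrices, Theorem 1 shows that order $s\log p$ observations suffice, however large the top eigenvalues are. Without (3), the order $s\log p+s^2$ is necessary and sufficient.

The tuning in Corollary 1 uses only $b$. One can instead tune at the noise level, because $\Delta$ can be estimated up to a constant. Let
$$\widehat\Delta=\max_g\max\big[d^{\mathrm T}v:\ \|v\|_{S_g}+9\{2M\log(p/\eta)/m\}^{1/2}\|v\|_1\le1\big].$$

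**Proposition 1.** *Let Assumptions 1–3 hold and $m\ge Cs\log(p/\eta)$ for a large enough $C$. Then $1+\widehat\Delta\asymp1+\Delta$ with probability at least $1-\eta/2$.*

**Remark 1.** Suppose that $\gamma$ and $1/\alpha$ are bounded by known constants. Take $\lambda$ to be a large multiple of $(1+\widehat\Delta)\{\log(p/\eta)/m\}^{1/2}$, rounded up to a power of two, and let $\tau=C_2\lambda$. On the event of Proposition 1, $\lambda$ lies in a deterministic set of bounded size. A union bound in Theorem 1 then gives the optimal rate without knowledge of $s$, $\Delta$ or $\beta_{\min}$.

## 4 Discussion

Selection with unequal covariance matrices has two separate costs. The search among $p$ variables costs $(1+\Delta^2)\log p$, whatever the discrepancy between the covariances. The discrepancy costs $\gamma\log(es/\gamma)$, whatever the dimension. In the lower bound, the second cost arises from about $s/\gamma$ blocks of variables that share a factor in one group only.

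Our upper bound concerns the multi-stage procedure, and we make no claim that a single group lasso attains it. The constants are not sharp, and the proof uses normality in an essential way. We also leave open whether the rate can be attained when $\gamma$ is unbounded and neither $\gamma$ nor $\beta_{\min}$ is known.

# Appendix

Write $\ell=\log(p/\eta)$ and $\epsilon=d-\delta\sim\mathcal N(0,\Omega)$, where $\Omega=\Sigma_1/n_1+\Sigma_2/n_2$. When a group $g$ is fixed, we drop its index from $S_g$, $\Sigma_g$ and $\beta_g$, and put $\nu=n_g-1\ge m/2$. We may write $\nu S=Z^{\mathrm T}Z$, where $Z$ has $\nu$ independent $\mathcal N(0,\Sigma)$ rows. The two matrices $Z$ and the vector $\epsilon$ are mutually independent. "With high probability" means with probability at least $1-\eta/20$.

## Appendix A Proof of the proposition

*Proof of Proposition 1.* Work on events (i), (iii) and (iv) of Lemma 1 for both groups. Every feasible $v$ satisfies $\|v\|_\Sigma\le4$ and $\|v\|_1\lesssim(m/\ell)^{1/2}$. Therefore
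$$d^{\mathrm T}v\le\Delta\|v\|_\Sigma+\|\epsilon\|_\infty\|v\|_1\lesssim1+\Delta .$$
For the converse, take the group with $\|\beta\|_\Sigma=\Delta$. Then $\|\beta\|_S\le2\Delta$ and $(\ell/m)^{1/2}\|\beta\|_1\lesssim\Delta$, so $\beta/(K\Delta)$ is feasible for some $K$. Since $d^{\mathrm T}\beta\ge\Delta^2-C\Delta$, we get $\widehat\Delta\ge\max\{0,(\Delta-C)/K\}$. □

## Appendix B Proofs of main theorems

Put $\theta=1/C_1$. We take $\theta$ sufficiently small in terms of $c$ and $M$; no implied constant depends on $C_1$ or $C_2$. The conditions of Theorem 1 give $\Delta^2\ell/m\le r^2\le\theta^2\beta_{\min}^2$. Also $cs\beta_{\min}^2\le\sum_g\|\beta_g\|_{\Sigma_g}^2\le2\Delta^2$. Hence
$$r\le\theta\alpha\lambda,\qquad (s\ell/m)^{1/2}\lesssim\theta,\qquad\lambda s^{1/2}\lesssim\Delta.\tag{B.1}$$
Define $N(v)=\|v\|_\Sigma+s^{-1/2}\|v\|_1$. By (B.1), event (iv) of Lemma 1 implies
$$\|v\|_S\ge\|v\|_\Sigma/4-C\theta s^{-1/2}\|v\|_1\qquad(v\in\mathbb R^p).\tag{B.2}$$

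*Proof of Theorem 1.* Steps 1–3 treat $J=\{1,\dots,p\}$. They are deterministic on the event that the conclusions of Theorem 3 in Appendix C hold for both groups. This event has probability at least $1-2\eta/3$.

**1. One stage.** Fix $g$, and let $\tilde v,u,\zeta$ be as in Theorem 3. Put $\omega=2^{-t}$, $T=T_t$ and $B=T\triangle A$. Suppose that
$$|B|\le\omega^2s,\qquad\omega s^{1/2}\ge1/2.\tag{B.3}$$
Let $f$ be the objective in (2), and let $F=A\cup\operatorname{supp}(\tilde v)$, so that $|F|\lesssim s$. For any $v$, with $D=v-\tilde v$,
$$f(v)-f(\tilde v)=\|D\|_S^2/2-\zeta^{\mathrm T}D+\sum_j\phi_j,\qquad \phi_j=\lambda_t1\{j\notin T\}(|v_j|-|\tilde v_j|)-\lambda u_jD_j .$$
If $j\in B$, then $\phi_j\ge-2\lambda|D_j|$. If $j\in A\cap T$, then $\phi_j=0$. If $j\notin A\cup T$, the subgradient inequality gives $\phi_j\ge\omega\lambda(|v_j|-|\tilde v_j|)$. This last quantity equals $\omega\lambda|D_j|$ outside $F$, and is at least $-\omega\lambda|D_j|$ on $F$. Thus
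$$\sum_j\phi_j\ge\omega\lambda\|D\|_1-2\omega\lambda\|D_F\|_1-3\lambda\|D_B\|_1\ge\omega\lambda\|D\|_1-C\omega\lambda s^{1/2}\|D\|_\Sigma .$$
By Theorem 3(b), (B.1) and the second part of (B.3),
$$|\zeta^{\mathrm T}D|\le C\theta\omega\lambda\,(s^{1/2}\|D\|_\Sigma+\|D\|_1).$$
For small $\theta$, the inequality $f(v)\le f(\tilde v)$ therefore implies
$$\|D\|_S^2+\omega\lambda\|D\|_1\le K\omega\lambda s^{1/2}\|D\|_\Sigma .$$
In particular $\|D\|_1\le Ks^{1/2}\|D\|_\Sigma$, so (B.2) gives $\|D\|_S\ge\|D\|_\Sigma/8$. The sublevel set is therefore bounded, a minimizer exists, and
$$\|v_g^{(t)}-\tilde v_g\|_\Sigma+\|v_g^{(t)}-\tilde v_g\|_S\lesssim\omega\lambda s^{1/2}.\tag{B.4}$$

**2. Contraction.** Every $j\in A$ has $|\beta_{gj}|\ge16\tau/\sqrt2$ for some $g$. By Theorem 3(c) and $r\le\theta\tau$,
$$\max_g|\tilde v_{gj}|\ge2\tau\quad(j\in A),\qquad\max_g|\tilde v_{gj}|\le\tau/2\quad(j\notin A).$$
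Every $j\in T_{t+1}\triangle A$ thus has $|v^{(t)}_{gj}-\tilde v_{gj}|\ge\tau/2$ for some $g$. By (B.4), for $C_2$ large enough,
$$|T_{t+1}\triangle A|\le C\omega^2s\lambda^2/\tau^2\le4^{-(t+1)}s .$$

**3. Termination.** Condition (B.3) holds at $t=0$. Suppose that $t\ge1$ and $|T_t\triangle A|\le4^{-t}s$, so that $3s/4\le|T_t|\le5s/4$. If the procedure continues, then $4^t\le2|T_t|\le4s$, and (B.3) holds at stage $t$. If it stops, then $4^t>2|T_t|>s$, so $|T_t\triangle A|<1$. By induction, $\widehat A=A$. Moreover, by (B.1), (B.4) and Theorem 3(a), every iterate satisfies
$$\|v_g^{(t)}\|_S\lesssim1+\Delta.\tag{B.5}$$

**4. General $J$.** Since $A\subseteq J$, we have $\Sigma_{gJJ}^{-1}\delta_J=\beta_{gJ}$. The model restricted to $J$ therefore has the same $A$, $\Delta$ and $\beta_{\min}$. Steps 1–3 and Theorem 3 use $p$ only as an upper bound on the dimension. Hence, with probability at least $1-2\eta/3$, the procedure run on the variables in $J$ returns $A$ and satisfies (B.5). We show by the primal-dual witness argument (Wainwright, 2009) that the full procedure has the same iterates.

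Let $v$ be a restricted iterate at stage $t$, extended by zeros. For $j\notin J$, put $\kappa_j=\Sigma_{JJ}^{-1}\Sigma_{Jj}$ and $E_j=Z_j-Z_J\kappa_j$. Since $\delta_j=\kappa_j^{\mathrm T}\delta_J$,
$$(d-Sv)_j=(\epsilon_j-\kappa_j^{\mathrm T}\epsilon_J)+\kappa_j^{\mathrm T}(d-Sv)_J-E_j^{\mathrm T}Zv/\nu .$$
In absolute value, the first term is at most $2\|\epsilon\|_\infty\lesssim r$, by Lemma 1(iii). The second is at most $(1-\alpha)\lambda_t$, by the restricted optimality conditions.

The vector $E_j$ is independent of $d$ and of the matrices $Z_J$ of both groups, which determine the restricted run. Given these, the third term is centered normal with variance at most $M\|v\|_S^2/\nu$. There are at most $p^2$ pairs $(j,t)$, so with high probability it is at most $C\|v\|_S(\ell/m)^{1/2}$ in absolute value for all of them. By (B.5) this is at most $Cr$.

With total probability at least $1-\eta$, we obtain
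$$|(d-Sv)_j|\le(1-\alpha)\lambda_t+Cr<\lambda_t$$
for both groups, all stages and all $j\notin J$. Thus $v$ solves (2) with the same $T_t$, and by the strict inequality every solution vanishes outside $J$. The full and restricted problems have the same minimizers, and the two runs coincide by induction. □

*Proof of Theorem 2.* By symmetry, assume $m=n_2$. We construct three families in $\mathcal P$. In each, the sets $A$ are distinct and the distribution of the first group is fixed, with $\mu_1=0$ and $\mu_2=-\delta$. We apply Lemma 4, writing $\mathrm{KL}$ for the Kullback–Leibler divergence of an alternative from the base model, for the whole sample.

**1. The term $\ell$.** Let $\Sigma_1=\Sigma_2=I$. The base model has $\delta=be_1$, and the alternatives have $\delta=b(e_1+e_j)$ for $j=2,\dots,p$. Then $\mathrm{KL}=mb^2/2$, so $mb^2\gtrsim\log\{(p-1)/\eta\}\gtrsim\ell$.

**2. The term $\Delta^2\ell$.** Let $\Sigma_1=I$, $\delta=\Delta e_1$ and $\rho=b/\Delta\le1/2$. The base model has $\Sigma_2=I$. Alternative $j\in\{2,\dots,p\}$ has
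$$\Sigma_2^{-1}=I+\rho(e_1e_j^{\mathrm T}+e_je_1^{\mathrm T}),\qquad\beta_2=\Delta e_1+be_j .$$
The eigenvalues of $\Sigma_2$ lie in $[2/3,2]$ and $\delta^{\mathrm T}\beta_g=\Delta^2$, so the models belong to $\mathcal P$. Further,
$$\mathrm{KL}=\frac m2\Big\{\frac{2\rho^2}{1-\rho^2}+\log(1-\rho^2)\Big\}\le2m\rho^2 .$$
Hence $mb^2\gtrsim\Delta^2\ell$.

**3. The term in $\gamma$.** If $\gamma<4$, this term is dominated by $\ell$. Otherwise let $l$ be the largest even integer not exceeding $\gamma/2$, and let $k=\lfloor s/(l+1)\rfloor$. Then $l\ge\gamma/4$ and $k\ge s/(2\gamma)$.

Choose disjoint sets $H_1,\dots,H_k$ of size $l$, with union $H$, and distinct indices $j_1,\dots,j_k$ outside $H$. Let $w_i$ be supported on $H_i$, with half of its entries there equal to $l^{-1/2}$ and half equal to $-l^{-1/2}$. In every model take
$$\Sigma_1^{-1}=I+\frac12\sum_{i=1}^k(w_ie_{j_i}^{\mathrm T}+e_{j_i}w_i^{\mathrm T}),\qquad\Sigma_2=I+(l-1)\sum_{i=1}^kw_iw_i^{\mathrm T}.$$
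The eigenvalues of $\Sigma_1$ lie in $[2/3,2]$, those of $\Sigma_2$ lie in $[1,l]$, and all diagonal entries are at most 2. In particular (3) holds.

The base model has $\delta=\delta_0=2b\sum_{j\in H}e_j$. This vector is orthogonal to every $w_i$ and $e_{j_i}$, so $\beta_1=\beta_2=\delta_0$ and $A=H$. Alternative $i$ has $\delta=\delta_0+2bw_i$, and hence
$$\beta_1=\delta_0+2bw_i+be_{j_i},\qquad\beta_2=\delta_0+(2b/l)w_i .$$
Its support is $H\cup\{j_i\}$. All these models have $\beta_{\min}\ge b$ and $\delta^{\mathrm T}\beta_g\le4b^2(kl+1)\le\Delta^2$. Finally, $\mathrm{KL}=2mb^2/l\le8mb^2/\gamma$. Therefore
$$mb^2\gtrsim\gamma\log(k/\eta)\gtrsim\gamma\log\{es/(\gamma\eta)\}.$$
Averaging the three bounds proves the theorem. □

## Appendix C Supporting theorem and lemmas

The next result supplies the vector that takes the place of the oracle solution.

**Theorem 3** (Reference vector). *Let the conditions of Theorem 1 hold with $J=\{1,\dots,p\}$, and fix a group. With probability at least $1-\eta/3$, inequality (B.2) holds and there are $\tilde v,u,\zeta\in\mathbb R^p$ such that:*

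*(a) $\|\tilde v\|_0\lesssim s$ and $\|\tilde v\|_S\lesssim1+\Delta$;*

*(b) $d-S\tilde v=\lambda u+\zeta$, where $u$ is a subgradient of $v\mapsto\|v_{A^c}\|_1$ at $\tilde v$, and $|\zeta^{\mathrm T}D|\lesssim rN(D)$ for all $D$;*

*(c) $\|\tilde v_{A^c}\|_\infty\le Cr$, and $|\tilde v_j|\ge|\beta_j|/4-Cr$ whenever $|\beta_j|\ge\lambda$.*

*Proof.* We use events (i), (ii) and (iv) of Lemma 1, and three further events of high probability. Put $\Delta_g=\|\beta\|_\Sigma\in(0,\Delta]$. Since $\|v\|_\Omega^2\le2m^{-1}\min(\gamma_J\|v\|_\Sigma^2,M\|v\|_1^2)$, we have
$$\|v\|_\Omega\lesssim(\gamma/m)^{1/2}N(v)\qquad(v\in\mathbb R^p).\tag{C.1}$$

**1. Centering.** Define $\beta^o$ by $\beta^o_A=S_{AA}^{-1}\delta_A$ and $\beta^o_{A^c}=0$, and let $q=\|Z\beta^o\|_2/\nu$. By Lemma 1(i),
$$\nu q^2=\delta_A^{\mathrm T}S_{AA}^{-1}\delta_A\in[\Delta_g^2/2,\,2\Delta_g^2],\qquad N(\beta^o)\lesssim\nu^{1/2}q.\tag{C.2}$$
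Let $U$ be an orthogonal matrix with first column $\Sigma_{AA}^{1/2}\beta_A/\Delta_g$, and put $W=U^{\mathrm T}\Sigma_{AA}^{-1/2}S_{AA}\Sigma_{AA}^{-1/2}U$. Then $\nu W$ is standard Wishart. Partitioning off its first row and column gives
$$\beta_A^o=\Delta_g\Sigma_{AA}^{-1/2}UW^{-1}e_1=(W^{-1})_{11}(\beta_A+\vartheta),\qquad\vartheta=-\Delta_g\Sigma_{AA}^{-1/2}U\begin{pmatrix}0\\W_{22}^{-1}W_{21}\end{pmatrix},$$
with $\vartheta=0$ if $s=1$. Given $W_{22}$, the vector $W_{22}^{-1}W_{21}$ is $\mathcal N(0,W_{22}^{-1}/\nu)$. So with high probability $\|\vartheta\|_\infty\lesssim\Delta(\|W_{22}^{-1}\|_2\,\ell/m)^{1/2}$. On event (i), $\|W_{22}^{-1}\|_2\le2$ and $(W^{-1})_{11}\ge1/2$. Hence
$$|\beta_j^o|\ge|\beta_j|/2-Cr\qquad(j\in A).\tag{C.3}$$

**2. Separating the noise from the Gram matrix.** Write $Z=Z_A\Sigma_{AA}^{-1}\Sigma_{A\cdot}+E$. The matrix $E$ is independent of $Z_A$, and its rows are independent $\mathcal N(0,\Sigma_\perp)$, where $\Sigma_\perp=\Sigma-\Sigma_{\cdot A}\Sigma_{AA}^{-1}\Sigma_{A\cdot}\preceq\Sigma$. Define
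$$y=Z\beta^o/(\nu q),\quad z=E^{\mathrm T}y,\quad Z_0=Z-yz^{\mathrm T},\quad S_0=Z_0^{\mathrm T}Z_0/\nu,\quad Q=S_0+s^{-1/2}I .$$
The unit vector $y$ is a function of $Z_A$, and $Z_0$ is a function of $Z_A$ and $(I-yy^{\mathrm T})E$. Therefore $z\sim\mathcal N(0,\Sigma_\perp)$, $Z_0$ and $\epsilon$ are independent. Since $z_A=0$, the matrix $Z_0$ determines $Z_A$, $\beta^o$ and $q$. From $Z_A^{\mathrm T}y=\delta_A/q$ and $\Sigma_{\cdot A}\Sigma_{AA}^{-1}\delta_A=\delta$ we get
$$Z_0^{\mathrm T}y=\delta/q,\qquad S_0\beta^o=\delta.\tag{C.4}$$

With high probability $\|z\|_\infty\lesssim\ell^{1/2}$. Since $\|(Z-Z_0)v\|_2\le\|z\|_\infty\|v\|_1$, Lemma 1(ii), (B.1) and (B.2) then give
$$\max_jQ_{jj}\lesssim1,\qquad\|v\|_Q\ge\|v\|_\Sigma/4-C\theta s^{-1/2}\|v\|_1\quad(v\in\mathbb R^p).\tag{C.5}$$
Properties (C.2), (C.3) and (C.5) depend only on $Z_0$. From now on we condition on a value of $Z_0$ that has them.

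Enlarging the probability space if necessary, write $\epsilon=\epsilon(x)=\Omega^{1/2}x_1$ and $z=z(x)=\Sigma_\perp^{1/2}x_2$, where $x=(x_1,x_2)\sim\mathcal N(0,I_{2p})$. Put $\xi(x)=\epsilon(x)-qz(x)$ and $L^2=(\gamma+\Delta^2)/m$. By (C.1) and (C.2), for all $x,x',D$,
$$|\{\xi(x)-\xi(x')\}^{\mathrm T}D|\lesssim L\|x-x'\|_2N(D),\qquad L^2\log\{es/(\gamma\eta)\}\lesssim r^2.\tag{C.6}$$
For $\xi\in\mathbb R^p$, let
$$h(\xi)=\operatorname*{argmin}_{h\in\mathbb R^p}\big\{h^{\mathrm T}Qh/2-\xi^{\mathrm T}h+\lambda\|h_{A^c}\|_1\big\}.\tag{C.7}$$
In steps 3–5, "typically" means with conditional probability at least $0.99$. We intersect fewer than twenty such events.

**3. Size and sparsity of $h=h\{\xi(x)\}$.** Typically $\|\xi\|_\infty\le Cr\le\lambda/2$, and typically $\|\xi_A\|_2=\|\epsilon_A\|_2\lesssim(s/m)^{1/2}$. The optimality conditions give $\|h\|_Q^2+\lambda\|h_{A^c}\|_1=\xi^{\mathrm T}h$, and hence
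$$\|h\|_Q^2+\lambda\|h_{A^c}\|_1/2\le\|\xi_A\|_2\|h\|_2 .$$
As $\|\xi_A\|_2\le s^{1/2}\lambda/2$, this implies $\|h\|_1\le2s^{1/2}\|h\|_2$. By (C.5), $\|h\|_Q\ge\|h\|_\Sigma/8$. Thus
$$\|h\|_\Sigma+\|h\|_Q\lesssim(s/m)^{1/2},\qquad\|h_{A^c}\|_1\lesssim s/(m\lambda).\tag{C.8}$$
The same argument gives (C.8) for $h(\epsilon)$.

The covariance of $\xi$ dominates $\sigma^2I$ with $\sigma^2=c/m$. We may therefore represent $\xi=\xi_0+\sigma w$, with $w\sim\mathcal N(0,I)$ independent of $\xi_0$. Typically $\|w_A\|_2\lesssim s^{1/2}$ and $\|w\|_\infty\lesssim\ell^{1/2}$. Lemma 2, applied given $\xi_0$, and (C.8) show that typically
$$\|h\|_0\lesssim1+\frac{\|w_A\|_2\|h\|_2+\|w\|_\infty\|h_{A^c}\|_1}{\sigma}+\frac{\|h\|_2^2}{\sigma^2}\lesssim s+\frac{s(\ell/m)^{1/2}}{\lambda}\lesssim s .$$
For a suitable $K$, the symmetric set
$$G=\big\{x:\ \|h\|_0\le Ks,\ \ \|h\|_\Sigma+\|h\|_Q\le K(s/m)^{1/2}\big\}$$
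therefore has probability at least $0.9$.

**4. The largest coordinate.** Let $x,x'\in G$ and $D=h\{\xi(x)\}-h\{\xi(x')\}$. Since $\|D\|_0\le2Ks$, we have $N(D)\lesssim\|D\|_\Sigma\le8\|D\|_Q$ by (C.5). Monotonicity (Lemma 2) and (C.6) give
$$\|D\|_Q^2\le\{\xi(x)-\xi(x')\}^{\mathrm T}D\lesssim L\|x-x'\|_2\|D\|_Q .$$
On $G$, the map $x\mapsto h\{\xi(x)\}$ is thus odd, $CL$-Lipschitz, and bounded in Euclidean norm by $R=C(s/m)^{1/2}$. Note that $R^2/L^2\lesssim s/\gamma$. Apply Lemma 3 with $t$ a large multiple of $L\{\log(es/\gamma)\}^{1/2}$. By (C.6), $\|h\|_\infty\lesssim r$ on $G$, outside a set of probability $0.01$.

**5. Moving to a good noise vector.** Monotonicity also gives $z^{\mathrm T}h(\epsilon-qz)\le z^{\mathrm T}h(\epsilon)$. Given $\epsilon$, the right side is centered normal with variance at most $\|h(\epsilon)\|_\Sigma^2$, so typically it is at most $C\|h(\epsilon)\|_\Sigma$. Also, typically $|\epsilon^{\mathrm T}\beta^o|\lesssim\|\beta^o\|_\Omega\lesssim\nu^{1/2}qr$, by (C.1) and (C.2).

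Let $G^*$ be the set of $x\in G$ at which
$$\|h\|_\infty\le Cr,\qquad z(x)^{\mathrm T}h\le C(s/m)^{1/2},\qquad|\epsilon(x)^{\mathrm T}\beta^o|\le C\nu^{1/2}qr.\tag{C.9}$$
We have shown that $G^*$ has probability at least $1/2$. By Gaussian isoperimetry, stated before Lemma 3, with high probability there is $x^*\in G^*$ with
$$\|x-x^*\|_2\lesssim\{\log(1/\eta)\}^{1/2}.$$
For the rest of the proof $h=h\{\xi(x^*)\}$, while $\epsilon$ and $z$ keep their actual values. The optimality conditions read $\xi(x^*)-Qh=\lambda u$, where $u$ is a subgradient of $v\mapsto\|v_{A^c}\|_1$ at $h$. Define
$$\tilde v=a\beta^o+h,\qquad a=1-z^{\mathrm T}h/(\nu q).$$
Since $\tilde v_{A^c}=h_{A^c}$, the vector $u$ is also a subgradient at $\tilde v$.

**6. Verification.** The choice of $a$ gives $Z\tilde v=Z_0h+\nu qy$. Hence $\|\tilde v\|_S\le\|h\|_Q+\nu^{1/2}q\lesssim1+\Delta$. Also $\|\tilde v\|_0\le(K+1)s$, which proves (a).

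Multiplying $Z\tilde v$ by $Z^{\mathrm T}/\nu=(Z_0+yz^{\mathrm T})^{\mathrm T}/\nu$ and using (C.4),
$$S\tilde v=S_0h+\delta+qz+z\,\delta^{\mathrm T}h/(\nu q).$$
Thus $d-S\tilde v=\lambda u+\zeta$ with
$$\zeta=\{\xi(x)-\xi(x^*)\}+s^{-1/2}h-z\,\delta^{\mathrm T}h/(\nu q).$$
By (C.6), the first term contributes at most $CrN(D)$ to $|\zeta^{\mathrm T}D|$. The second contributes at most $Cm^{-1/2}\|D\|_2\lesssim rN(D)$. For the third, (C.4) and $u_A=z(x^*)_A=0$ give
$$|\delta^{\mathrm T}h|=|(S_0h)^{\mathrm T}\beta^o|=|\epsilon(x^*)^{\mathrm T}\beta^o-s^{-1/2}h^{\mathrm T}\beta^o|\lesssim\nu^{1/2}qr .$$
On the event $\|z\|_\infty\lesssim\ell^{1/2}$ from step 2, its contribution is at most $Cr(\ell/\nu)^{1/2}\|D\|_1\lesssim rN(D)$. This proves (b).

The first claim of (c) is in (C.9). For the second, note that
$$z^{\mathrm T}h\le z(x^*)^{\mathrm T}h+\|x-x^*\|_2\|h\|_\Sigma\le C(s\ell/m)^{1/2}\le C\theta .$$
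If $|\beta_j|\ge\lambda$, then $\Delta_g\ge c^{1/2}\lambda\ge(c/m)^{1/2}$, so $\nu q\gtrsim1$ by (C.2). Hence $a\ge1/2$ for small $\theta$, and (C.3) and (C.9) give $|\tilde v_j|\ge|\beta_j|/4-Cr$.

The six events of high probability fail with total probability at most $6\eta/20<\eta/3$. □

**Lemma 1.** *Let $m\ge Cs\ell$ for a large enough $C$. For either group, each of the following holds with high probability:*

*(i) $\Sigma_{AA}/2\preceq S_{AA}\preceq2\Sigma_{AA}$;*

*(ii) $\max_jS_{jj}\le2M$;*

*(iii) $\|\epsilon\|_\infty\lesssim(\ell/m)^{1/2}$;*

*(iv) $\|v\|_S\ge\|v\|_\Sigma/4-9(2M\ell/m)^{1/2}\|v\|_1$ for all $v$.*

*Proof.* The singular values of a $\nu\times s$ standard normal matrix lie within $s^{1/2}+t$ of $\nu^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives (i), and also (ii) by a union bound over single columns. Part (iii) is the normal tail bound with a union bound.

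Theorem 1 of Raskutti et al. (2010) states that, for absolute constants $c_1,c_2>0$, with probability at least $1-c_1e^{-c_2\nu}$,
$$\nu^{-1/2}\|Zv\|_2\ge\|v\|_\Sigma/4-9\big(\max_j\Sigma_{jj}\,\log p/\nu\big)^{1/2}\|v\|_1\qquad(v\in\mathbb R^p).$$
This gives (iv). □

The next lemma bounds the support size using only the diagonal of $Q$. It is an exponential counterpart of the link between lasso support size and Stein's formula (Zou et al., 2007; Bellec and Zhang, 2021).

**Lemma 2.** *Let $Q$ be positive definite with diagonal entries at most $M_0$, and define $h$ by (C.7). Then $h$ is odd, and monotone in the sense that*
$$(\xi-\xi')^{\mathrm T}\{h(\xi)-h(\xi')\}\ge\|h(\xi)-h(\xi')\|_Q^2 .$$
*If $\xi_0$ and $\sigma>0$ are fixed, $w\sim\mathcal N(0,I)$ and $h=h(\xi_0+\sigma w)$, then with probability at least $1-e^{-t}$,*
$$\|h\|_0\log(1+1/M_0)\le w^{\mathrm T}h/\sigma+\|h\|_2^2/(2\sigma^2)+t .$$

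*Proof.* Oddness is immediate. Monotonicity follows from the optimality condition $\xi=Qh+\lambda u$ and monotonicity of subgradients.

By the same condition, the set of $\xi$ for which $h$ has a given sign pattern is convex. On this set $h_F=Q_{FF}^{-1}(\xi_F-\lambda u_F)$, where the support $F$ and the vector $u_F$ are constant. The interiors of these finitely many sets cover $\mathbb R^p$ up to a null set.

The map $\Psi(w)=w+h(\xi_0+\sigma w)/\sigma$ is injective by monotonicity. On the piece with support $F$ it is affine, with Jacobian determinant
$$\det(I+Q_{FF}^{-1})\ge(1+1/M_0)^{|F|}.$$
The inequality is Jensen's: $\log(1+1/x)$ is convex and decreasing, and the eigenvalues of $Q_{FF}$ have mean at most $M_0$. With $\varphi$ the standard normal density, a change of variables gives
$$1\ge\int\varphi\{\Psi(w)\}\det\Psi'(w)\,dw\ge\mathbb E\exp\Big\{\|h\|_0\log(1+1/M_0)-\frac{w^{\mathrm T}h}{\sigma}-\frac{\|h\|_2^2}{2\sigma^2}\Big\}.$$
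Markov's inequality completes the proof. □

Let $\Phi$ be the standard normal distribution function and $x$ a standard normal vector. The Gaussian isoperimetric inequality (Borell, 1975) states that if $G$ is a Borel set with $\mathrm{pr}(x\in G)\ge\Phi(y)$, then $\mathrm{pr}\{\operatorname{dist}(x,G)\le t\}\ge\Phi(y+t)$ for $t\ge0$.

Applying Gaussian concentration to a penalized estimator, viewed as a Lipschitz function of the noise, is an idea we take from Bellec and Tsybakov (2017). The following form has no dependence on $p$.

**Lemma 3.** *Let $x$ be a standard normal vector and $G$ a symmetric Borel set. Let $H:G\to\mathbb R^p$ be odd and $L$-Lipschitz, with $\|H\|_2\le R$. Then, for $t>0$,*
$$\mathrm{pr}\{x\in G,\ \|H(x)\|_\infty>2t\}\le(R^2/t^2)\exp\{-t^2/(2L^2)\}.$$

*Proof.* By Kirszbraun's theorem, $H$ has an $L$-Lipschitz extension to the whole space. Project the extension on the ball of radius $R$ and take its odd part. This leaves the values on $G$ unchanged, so we may assume that the hypotheses hold everywhere.

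By oddness, $a_j=\mathrm{pr}(H_j>t)\le1/2$. Write $a_j=1-\Phi(y_j)$ with $y_j\in[0,\infty]$. Every point within distance $t/L$ of $\{H_j\le t\}$ has $H_j\le2t$. By isoperimetry,
$$\mathrm{pr}(H_j>2t)\le1-\Phi(y_j+t/L)\le a_j\exp\{-t^2/(2L^2)\}.$$
The same bound holds for $-H_j$. Finally, $2\sum_ja_j=\mathbb E|\{j:|H_j|>t\}|\le R^2/t^2$. □

The last lemma is a standard form of Fano's inequality.

**Lemma 4.** *Let $P_0,\dots,P_k$ be distributions of the sample with distinct sets $A_0,\dots,A_k$. If a selector is correct with probability at least $1-\eta\ge3/4$ under each of them, then $\max_i\mathrm{KL}(P_i,P_0)\ge\log(k/\eta)/4$.*

*Proof.* For some $i\ge1$, the event $\{\widehat A=A_i\}$ has probability at most $\eta/k$ under $P_0$. It has probability at least $3/4$ under $P_i$. The data processing inequality gives $\mathrm{KL}(P_i,P_0)\ge(3/4)\log(k/\eta)-\log2$, and $\log(k/\eta)\ge2\log2$. □
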